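# Splitting Well-Conditioned Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Kadison–Singer theorem of Marcus, Spielman and Srivastava, a well-conditioned system of linear equations with short columns splits into two well-conditioned systems, whatever its dimension. We prove the corresponding result for conic linear systems in Euclidean spaces. Suppose the matrix has norm at most one, and each block of columns has squared Frobenius norm at most $\delta$ and carries its own closed convex cone. Then the blocks can be divided into two groups, each retaining half the squared distance to inconsistency, up to an error $O(\sqrt\delta\log^{5/2}(2/\delta))$. One partition serves all right-hand sides, the error does not depend on any dimension, and the exponent $1/2$ is optimal. The result extends to sums of closed convex processes dominated by such blocks. It follows from a nonlinear Kadison–Singer theorem, for functions that are positively homogeneous of degree two and uniformly Lipschitz on the unit ball.

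**Mathematics Subject Classifications (2020):** Primary: 90C31, 15A12; Secondary: 46B09, 11K38.

**Key words:** distance to inconsistency, conic linear system, convex process, Kadison–Singer problem, discrepancy, sparsification.

## 1. Introduction

Let $A$ be a real matrix of norm at most one, with columns $a_1,\dots,a_n$. The distance from $A$ to the nonsurjective matrices is the minimum of $\|A^*y\|$ over unit vectors $y$. If $\|a_i\|^2\leqslant\delta$ for every $i$, then Marcus, Spielman and Srivastava [10] proved that some signs $\sigma_i=\pm1$ satisfy

$$\Big|\sum_i\sigma_i\langle a_i,y\rangle^2\Big|\leqslant O(\sqrt\delta)\,\|y\|^2\quad\text{for all }y. \tag{1.1}$$

This settled the Kadison–Singer problem, in Weaver's formulation [15]. It shows that robust solvability forces redundancy: if the equations $Ax=b$ are far from degenerate and no variable has much influence, then the variables form two groups, either of which solves the equations robustly.

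Renegar [12] measured the robustness of a conic linear system by its *distance to inconsistency* $\rho$, and Lewis [9] extended that theory to inclusions governed by closed convex processes. We ask whether $\rho$ forces the same redundancy. The model case is the system

$$b-\sum_iA_ix_i\in C,\qquad x_i\in C_i\quad(i=1,\dots,n), \tag{1.2}$$

for closed convex cones $C$ and $C_i$.

Inequality (1.1) does not answer this question. Take one equation in nonnegative variables, with half the coefficients equal to $n^{-1/2}$ and half equal to $-n^{-1/2}$. Separating the two kinds of coefficient balances (1.1) perfectly, yet neither group is surjective. Nor does a random partition work, since it will probably mishandle some copy in a large direct sum of copies of this example.

We prove that a good partition nevertheless exists. Suppose all the spaces are Euclidean, the matrix $[A_1\cdots A_n]$ has norm at most one, and $\|A_i\|_F^2\leqslant\delta$ for every $i$. Then there is a partition into two sets $S$, independent of $b$ and $C$, whose subsystems both satisfy

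$$\rho_S^2\geqslant\tfrac12\rho^2-O\big(\sqrt\delta\log^{5/2}(2/\delta)\big).$$

Theorem 6.3 also covers convex processes and partitions into more parts. Behind it lies Theorem 5.2, a version of (1.1) in which the squares are replaced by quite general homogeneous functions of the blocks.

For quadratic forms of higher rank, the extension of (1.1) is due to Cohen and to Brändén (see [2]). These arguments, like the sparsification theorem of [1], rely on determinants or resolvents. Random sampling [14] extends to many nonquadratic sums [6], but loses logarithms of the dimension. Reis and Rothvoss [11] removed that loss for sums of absolute values, allowing the terms to be reweighted. We know of no earlier dimension-free splitting theorem even for the functions $\max\{\langle a_i,y\rangle,0\}^2$ that arise in linear programming.

Our proof has three stages. Sections 2 and 3 show, in dual form, that random signs work after correcting a tiny proportion of the blocks. Section 4 makes the corrections stable under changes in any one sign. Section 5 replaces the corrections by their averages. That last stage uses the balancing principle behind the recent proof of the Komlós conjecture by Guo, Fang and Lu [5], in the form found by Karingula and Lovett [7]; we include their argument. We also borrow random hashing from streaming algorithms [3], and the idea of masking a stable function with noise from [4].

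## 2. Small Blocks

All spaces are finite-dimensional and Euclidean, products included, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\lesssim$ denotes inequality up to an absolute constant factor. For $0<\delta\leqslant1$ we write

$$\ell=\log(2/\delta),\qquad\varepsilon=\varepsilon(\delta)=\sqrt\delta\,\ell^{5/2}.$$

DEFINITION 2.1. A *$\delta$-family* consists of linear maps $L_i\colon Y\to H_i$ and functions $\varphi_i\colon H_i\to\mathbf R$, for $i=1,\dots,n$, such that

$$\sum_i\|L_iy\|^2\leqslant\|y\|^2,\qquad\|L_i\|_F^2\leqslant\delta,$$

$$\varphi_i(su)=s^2\varphi_i(u),\qquad|\varphi_i(u)-\varphi_i(v)|\leqslant(\|u\|+\|v\|)\|u-v\|,$$

for all vectors $y,u,v$ and all $s\geqslant0$. We write $f_i(y)=\varphi_i(L_iy)$, so that $|f_i(y)|\leqslant\|L_iy\|^2$.

In Sections 2 to 4 we fix a $\delta$-family, with $\delta$ below a sufficiently small absolute constant, and $\sigma_1,\dots,\sigma_n$ are independent uniform random signs. We use the seminorm $[y]_\infty=\max_i\|L_iy\|$ and its possibly infinite dual

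$$[z]_1=\sup\{\langle z,y\rangle:[y]_\infty\leqslant1\}.$$

For $z=(z_v)\in Y^k$ we put $[z]_\infty=\max_v[z_v]_\infty$ and $[z]_1=\sum_v[z_v]_1$.

We need three estimates. The first follows the usual proof of the dual Sudakov inequality [8]. It also uses Royen's theorem [13] that $\gamma(D\cap D')\geqslant\gamma(D)\gamma(D')$ for any centred Gaussian measure $\gamma$ and closed symmetric convex sets $D,D'$.

LEMMA 2.2 (Covering). *Let $\tau>0$ and $K\geqslant2$. Any set $Z\subset Y^k$ on which $\|z\|^2\leqslant R$ contains a $\tau$-net for $[\cdot]_\infty$ of cardinality at most*

$$\exp\big(8\delta KR\tau^{-2}+3kne^{-K}\big).$$

*Proof.* For a standard Gaussian vector $g$, diagonalization and convexity give $\mathbb E\exp(\|L_ig\|^2/4\delta)\leqslant\sqrt2$. Hence $\|L_ig\|^2>4\delta K$ with probability at most $\sqrt2e^{-K}$.

Let $\gamma$ be the centred Gaussian measure on $Y^k$ with covariance $\tau^2(16\delta K)^{-1}I$, and let $D=\{z:[z]_\infty\leqslant\tau/2\}$. Royen's theorem gives

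$$\gamma(D)\geqslant(1-\sqrt2e^{-K})^{kn}\geqslant\exp(-3kne^{-K}).$$

Since $D$ is symmetric, $\gamma(z+D)\geqslant\exp(-8\delta KR\tau^{-2})\gamma(D)$ for $z\in Z$. Points more than $\tau$ apart give disjoint translates of $D$, so a maximal set of such points is the required net. □

For $\omega\in\prod_iH_i$, let $N(\omega)$ be the number of indices with $\|\omega_i\|>1/2$.

LEMMA 2.3 (Sparse sums). *Suppose the functions $F_i\colon H_i\to[-4,4]$ are $12$-Lipschitz and vanish on the unit ball, and the set $\Omega\subset\prod_iH_i$ satisfies $\log|\Omega|\leqslant\delta^{100}n$. Then, except with probability $O(\ell^2)\exp(-\delta^{100}n)$,*

$$\sum_i\sigma_iF_i(\omega_i+L_iz)\lesssim\sqrt\delta\,\ell^{3/2}\big(N(\omega)+\|z\|^2+\delta^{99}n\big)\quad\text{for all }\omega\in\Omega,\ z\in Y.$$

*Proof.* The inequality is trivial when $N(\omega)+\|z\|^2>n/\sqrt\delta$. It therefore suffices to consider $O(\ell)$ dyadic values $R\geqslant\delta^{99}n$, and for each to prove the bound $O(\sqrt\delta\,\ell^{3/2}R)$ when $N(\omega)\leqslant R$ and $\|z\|^2\leqslant R$. For such pairs, the vector $F(\omega,z)=(F_i(\omega_i+L_iz))_i$ has at most $5R$ nonzero entries.

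By Lemma 2.2 with $K=100\ell$, the ball $\|z\|^2\leqslant R$ has a $2^{-j}$-net of cardinality $\exp O(\delta\ell4^jR)$, for each $j\geqslant0$. Let $z^j$ approximate $z$ in this net, and let $J=\lceil\log_2\delta^{-1/2}\rceil$. Write $F(\omega,z^J)$ as $F(\omega,z^0)$ plus the differences $F(\omega,z^j)-F(\omega,z^{j-1})$.

The $j$th term has norm $O(2^{-j}\sqrt R)$ and takes $\exp O(\delta\ell4^jR)$ possible values. By Hoeffding's inequality, all these values have inner product $O(\sqrt{\delta\ell}\,R)$ with $\sigma$, except with probability $e^{-\delta R}$. There are $O(\ell)$ terms, and the remainder $F(\omega,z)-F(\omega,z^J)$ contributes $O(\sqrt\delta R)$. □

For $\eta>0$, let $T_\eta(u)$ be $u$ minus its projection onto the ball of radius $\eta$. This *thresholding* map is $1$-Lipschitz, vanishes on that ball, and moves no point by more than $\eta$. It nearly commutes with sparse random sums.

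LEMMA 2.4 (Thresholding). *Let $(a_p,b_p)$ be the points of a Poisson process on $H\times H$ with finite intensity $\pi$, and suppose*

$$\alpha=\pi\{a\neq0\}+\eta^{-2}\int\|b\|^2\,d\pi$$

*is finite. Then*

$$\mathbb E\,\Big\|T_\eta\Big(\sum_p(a_p+b_p)-\int b\,d\pi\Big)-\sum_pT_\eta(a_p+b_p)\Big\|\lesssim\eta\,\alpha^{3/2}.$$

*Proof.* By scaling, assume $\eta=1$. Call a point *large* if $a\neq0$ or $\|b\|>1/6$. The number $k$ of large points is Poisson with mean at most $36\alpha$, and only these points contribute to the last sum.

The argument of the first $T_1$ is the sum over the large points plus $W=W_0-m$. Here $W_0$ is the centred sum over the other points, and $m$ is the integral of $b$ over the large region. By Cauchy–Schwarz, $\|m\|\leqslant6\alpha$. The vector $W$ is independent of the large points, and $\mathbb E\|W\|^2\leqslant\alpha+36\alpha^2$.

The error never exceeds $\|W\|+k+1$, which settles the case $\alpha\geqslant1/12$. Assume $\alpha<1/12$. When $k=1$ the error is at most $\|W\|$, so the event $k\geqslant1$ contributes $O(\alpha^{3/2})$.

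When $k=0$ the error is at most $\|W\|$, and vanishes unless $\|W_0\|>1/2$. View $W_0$ as the value at time one of a martingale with stationary independent increments and jumps of norm at most $1/6$. To exceed norm $1/2$, it must leave the ball of radius $1/6$, at which time its norm is at most $1/3$, and then move by more than $1/6$ again. Doob's inequality and the strong Markov property bound this probability by $(36\alpha)^2$. By Cauchy–Schwarz, this case also contributes $O(\alpha^{3/2})$. □

## 3. Random Signs

Random signs may be badly unbalanced at some vectors $y$. We shall see that even mixtures of such vectors exploit very few blocks.

Let $\mu$ be a finitely supported nonnegative measure on $Y$. Put $Q=Q(\mu)=\int\|y\|^2d\mu$, and spread $\mu$ over all scales by defining a measure $\nu$ through

$$\int h\,d\nu=\int\!\!\int_0^\infty h(sy)\,s^{-3}\,ds\,d\mu(y).$$

For $\tau>0$, let $y(\tau)$ be the point of least norm in $\{z:[z-y]_\infty\leqslant\tau\}$. Thus $y(\tau)=0$ when $\tau\geqslant[y]_\infty$.

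LEMMA 3.1 (Scales). *For $0<t\leqslant\tau\leqslant\tau'$ we have*

(i) $\sum_i\nu\{\|L_iy\|>t\}\leqslant Q/(2t^2)$;

(ii) $\int\|y(\tau)-y(\tau')\|^2\,d\nu\leqslant Q\log(\tau'/\tau)$;

(iii) $\int[y(\tau)]_1\,d\nu\leqslant Q/(2\tau)$;

(iv) $\sum_i\nu\{\|L_iy(\tau)\|>t\}\lesssim Qt^{-2}\log(3\tau/t)$.

*Proof.* Part (i) is direct integration. The function $g(\tau)=\|y(\tau)\|^2$ is nonincreasing and at most $\|y\|^2$, and $(sy)(\tau)=s\,y(\tau/s)$. The defining convex sets are nested, so

$$\|y(\tau)-y(\tau')\|^2\leqslant g(\tau)-g(\tau').$$

Part (ii) follows, since $\int_0^\infty(g(\tau/s)-g(\tau'/s))\,ds/s=g(0+)\log(\tau'/\tau)$.

If $[z]_\infty\leqslant1$ and $h>0$, then $g(\tau+h)\leqslant\|y(\tau)-hz\|^2$. Hence $2[y(\tau)]_1\leqslant-g'(\tau)$ almost everywhere. Now (iii) follows from $\int_0^\infty-g'(\tau/s)s^{-2}ds\leqslant\|y\|^2/\tau$.

Finally, $\|L_iy(\tau)\|>t$ forces either $\|L_iy\|$ or $\|L_i(y(\tau)-y(t/3))\|$ to exceed $t/3$. Thus (i) and (ii) give (iv). □

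Write $\operatorname{clip}$ for the projection of $\mathbf R$ onto $[-1,1]$.

PROPOSITION 3.2 (Mixtures). *For a suitable absolute constant $K_0\geqslant1$, the random variable*

$$V=\sup_\mu\Big\{\sum_i\sigma_i\operatorname{clip}\Big(\int f_i\,d\mu\Big)-K_0\varepsilon\,Q(\mu)\Big\}$$

*satisfies $\mathbb EV\lesssim\delta^{10}n$.*

The idea is to draw a sparse sample from $\nu$ and describe it too briefly for it to correlate with the signs. Simply adding the sample points fails, because each scale may contribute a comparable variance. We therefore add their coarser components in ever smaller groups, and threshold between scales.

*Proof.* Passing to a direct sum of $k$ copies of the family multiplies $n$ by $k$, and $\mathbb EV$ by at least $k$. We may therefore assume $n$ is as large as we please in terms of $\delta$. Measures with $Q>n/\sqrt\delta$ give negative values, so we ignore them. Set

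$$\kappa=\delta^{60},\quad M=\lceil\delta^{-300}\rceil,\quad\eta_j=4^{-j}\delta,\quad\tau_0=\delta,\quad\tau_j=M^{8j}\ \ (j\geqslant1),$$

and abbreviate $T_{\eta_j}$ to $T_j$.

*Step 1: a single vector.* For $j\geqslant0$, let $d_j(y)=y(\tau_j)-y(\tau_{j+1})$. Define $u_{ij}(y)=0$ when $\tau_j\geqslant[y]_\infty$, and otherwise use the backward recursion

$$u_{ij}=T_j(u_{i,j+1}+L_id_j).$$

Induction gives

$$\|u_{ij}(y)-L_iy(\tau_j)\|\leqslant\tfrac43\eta_j. \tag{3.3}$$

The argument of $T_j$ is consequently within $\eta_j/3$ of $L_iy(\tau_j)$, so $u_{ij}(y)=0$ unless $\|L_iy(\tau_j)\|>\eta_j/2$. By Lemma 3.1, the numbers

$$\alpha_{ij}=\nu\{u_{i,j+1}\neq0\}+\eta_j^{-2}\int\|L_id_j\|^2d\nu$$

satisfy $\sum_i\alpha_{ij}\lesssim\eta_j^{-2}(j+1)\ell Q$. Since $\delta$ is small,

$$\sum_i\alpha_{ij}\leqslant32^j\delta^{-3}n. \tag{3.4}$$

*Step 2: a random tree.* The set $\{[y]_\infty>\tau_0\}$ has finite $\nu$-measure, and all the functions $d_j$ and $u_{ij}$ vanish outside it. Draw a Poisson sample from this set, with intensity $\kappa\nu$. Assign each sample point an independent uniform branch of the infinite rooted $M$-ary tree.

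The points whose branches pass through a node $v$ of depth $|v|=j$ form a Poisson process of intensity $\kappa M^{-j}\nu$. Write $\Sigma_vh$ for the sum of a function $h$ over these points, and define

$$z_v=\Sigma_vd_j-\kappa M^{-j}\int d_j\,d\nu,\qquad e_{iv}=\big\|T_j(\Sigma_vu_{i,j+1}+L_iz_v)-\Sigma_vu_{ij}\big\|.$$

Lemma 2.4 gives

$$\mathbb E\,e_{iv}\lesssim(\kappa M^{-j}\alpha_{ij})^{3/2}. \tag{3.5}$$

*Step 3: a short description.* Fix $J\geqslant1$ with $\tau_{J+1}\geqslant n$. For $1\leqslant j\leqslant J$, consider the array $z^j=(z_v)_{|v|=j}$. By Lemma 3.1,

$$\mathbb E\|z^j\|^2=\kappa\int\|d_j\|^2d\nu\leqslant n,\qquad\mathbb E[z^j]_1\leqslant2\kappa Q/\tau_j\leqslant M^{-8j}n.$$

So, except with probability $2M^{-j}$, this array belongs to

$$Z_j=\{z\in Y^{M^j}:\|z\|^2\leqslant M^jn,\ [z]_1\leqslant M^{-7j}n\}.$$

Lemma 2.2, with $K=3j\log M$, supplies an $M^{2j}$-net in $Z_j$ of cardinality $\exp O(M^{-2j}n)$. We fix these nets independently of $\mu$. Let $\tilde z^j$ be a net point approximating $z^j$ if $z^j\in Z_j$, and an arbitrary net point otherwise. In the first case,

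$$\|z^j-\tilde z^j\|^2\leqslant[z^j-\tilde z^j]_1[z^j-\tilde z^j]_\infty\leqslant2M^{-5j}n,$$

and Cauchy–Schwarz gives

$$\sum_i\sum_{|v|=j}\|L_i(z_v-\tilde z_v)\|\leqslant\sqrt2\,M^{-2j}n. \tag{3.6}$$

Put $\theta_{iv}=0$ at depth $J+1$, and at depths $j=J,\dots,1$ put

$$\theta_{iv}=T_j\Big(\sum_{v'\text{ a child of }v}\theta_{iv'}+L_i\tilde z_v\Big).$$

Let $\omega_i$ be a vector of largest norm among the $\theta_{iv}$ with $|v|=1$, breaking ties by a fixed rule. Since $\omega$ depends only on the net points, it belongs to a set $\Omega$ that is independent of $\mu$ and has $\log|\Omega|\leqslant\delta^{100}n$.

We next bound the error

$$\Delta_i=\sum_{|v|=1}\|\theta_{iv}-\Sigma_vu_{i1}\|.$$

By Lemma 3.1(i), except with probability $1/n$, every sample point has $[y]_\infty\leqslant\tau_{J+1}$, and hence has $u_{i,J+1}=0$. In that event, since each $T_j$ is $1$-Lipschitz,

$$\Delta_i\leqslant\sum_{j=1}^J\sum_{|v|=j}\big(e_{iv}+\|L_i(z_v-\tilde z_v)\|\big).$$

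Using (3.5), concavity, and the inequality $\min\{1,t\}\leqslant t^{2/3}$, we have

$$\mathbb E\min\Big\{1,\sum_{|v|=j}e_{iv}\Big\}\lesssim M^{-j/3}\alpha_{ij}.$$

Combining this with (3.4), (3.6) and the exceptional probabilities yields

$$\sum_i\mathbb E\min\{1,\Delta_i\}\lesssim\delta^{97}n. \tag{3.7}$$

If $\|\omega_i\|>1/2$, then one of three things happens: $\Delta_i>1/4$, or some sample point has $\|u_{i1}\|>1/4$, or two points with $u_{i1}\neq0$ share a node of depth one. The first is controlled by (3.7), and the second by (3.3) and Lemma 3.1(iv). The third has probability at most $\min\{1,\alpha_{i0}^2/M\}\leqslant M^{-1/2}\alpha_{i0}$. Denoting the root by $o$, and also using Lemma 3.1(ii), we obtain

$$\mathbb E\big(N(\omega)+\|z_o\|^2\big)\lesssim\kappa\ell Q+\delta^{97}n. \tag{3.8}$$

*Step 4: recovering the integrals.* Define $\psi_i(u)=0$ on the unit ball, and elsewhere

$$\psi_i(u)=4\min\{1,\|u\|-1\}\,\varphi_i(u/\|u\|).$$

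Since $\int_1^\infty4\min\{1,s-1\}s^{-3}ds=1$, homogeneity gives

$$\int\psi_i(L_iy)\,d\nu=\int f_i\,d\mu.$$

Both $\psi_i$ and $F_i=\psi_i\circ T_0$ satisfy the hypotheses on the functions in Lemma 2.3. Set

$$p_i(\mu)=\kappa^{-1}\,\mathbb E\,F_i(\omega_i+L_iz_o).$$

By (3.4), all but $\delta^{10}n$ indices satisfy $\alpha_{i0}\leqslant\delta^{-13}$. Fix such an index. The number $k$ of sample points with $u_{i0}\neq0$ or $u_{i1}\neq0$ is Poisson with mean at most $\kappa\alpha_{i0}$. If $k\leqslant1$, then

$$\|\omega_i-\Sigma_ou_{i1}\|\leqslant3\Delta_i,\qquad\psi_i(\Sigma_ou_{i0})=\Sigma_o(\psi_i\circ u_{i0}),$$

and therefore

$$\big|F_i(\omega_i+L_iz_o)-\Sigma_o(\psi_i\circ u_{i0})\big|\lesssim\min\{1,\Delta_i\}+e_{io}.$$

If $k\geqslant2$, the left side is $O(k)$, and this event contributes $O(\kappa^2\alpha_{i0}^2)$ to its expectation. Using (3.5) at the root, we deduce

$$\Big|p_i(\mu)-\int\psi_i(u_{i0})\,d\nu\Big|\lesssim\kappa^{-1}\mathbb E\min\{1,\Delta_i\}+\delta^{10}.$$

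By (3.3), $\|u_{i0}(y)-L_iy\|\leqslant3\delta$. Replacing $u_{i0}$ by $L_iy$ thus changes the integral by $O(\delta)\,\nu\{\|L_iy\|>1/2\}$. Now sum over $i$, using (3.7) and Lemma 3.1(i), and noting that each excluded index contributes at most two after clipping:

$$\sum_i\Big|\operatorname{clip}p_i(\mu)-\operatorname{clip}\int f_i\,d\mu\Big|\lesssim\delta Q+\delta^{10}n. \tag{3.9}$$

*Step 5: the signs.* When the conclusion of Lemma 2.3 holds, we can average it over the Poisson sample. By (3.8), simultaneously for every $\mu$ under consideration,

$$\sum_i\sigma_ip_i(\mu)\lesssim\varepsilon Q+\delta^{10}n.$$

Otherwise the sum is at most $4n/\kappa$, and for large $n$ this happens with probability below $\delta^{70}$. Hence, for an absolute constant $K_1$,

$$\mathbb E\sup_\mu\Big\{\sum_i\sigma_ip_i(\mu)-K_1\varepsilon Q(\mu)\Big\}\lesssim\delta^{10}n.$$

Clipping each $p_i$ does not increase this expectation. This is the contraction principle [8], obtained one sign at a time from

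$$\sup(h+\operatorname{clip}p)+\sup(h-\operatorname{clip}p)\leqslant\sup(h+p)+\sup(h-p).$$

Inequality (3.9) completes the proof. □

## 4. Stable Corrections

Duality turns the last result into a statement about individual vectors.

LEMMA 4.1 (Few corrections). *There are vectors $c(\sigma)\in[0,1]^n$ with $\mathbb E\sum_ic_i(\sigma)\lesssim\delta^{10}n$ and*

$$\Big|\sum_i\sigma_if_i(y)\Big|\leqslant\sum_ic_i(\sigma)\|L_iy\|^2+K_0\varepsilon\|y\|^2\quad\text{for all }y.$$

*Proof.* Write $m_i=\int\|L_iy\|^2d\mu$, and consider

$$\Lambda(c,\mu)=\sum_ic_i(1-m_i)+\sum_i\sigma_i\int f_i\,d\mu-K_0\varepsilon Q(\mu).$$

Since $|\int f_i\,d\mu|\leqslant m_i$, clipping changes this integral by at most $\max\{m_i-1,0\}$. Hence the minimum of $\Lambda(\cdot,\mu)$ on $[0,1]^n$ is at most $V$.

The function $\Lambda$ is affine in each argument and the cube is compact. The minimax theorem therefore gives one $c$ with $\Lambda(c,\mu)\leqslant V$ for every $\mu$. Taking $\mu=0$ shows $\sum_ic_i\leqslant V$. Taking large multiples of a point mass gives the required inequality without the absolute value. Finally, take the componentwise maximum of the vectors obtained for $\sigma$ and $-\sigma$. □

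We shall need each individual correction to be small on average. For that purpose we introduce weights. We also replace the signs by a vector $\xi$ uniformly distributed on $[-1,1]^n$.

PROPOSITION 4.2 (Stable corrections). *There is an absolute constant $K_2$ such that, for any weights $w_i>0$, some continuous map $c\colon[-1,1]^n\to[0,\sqrt n\,]^n$ has these properties:*

(i) $|\sum_i\xi_if_i(y)|\leqslant\sum_ic_i(\xi)\|L_iy\|^2+K_2\varepsilon\|y\|^2$ *for all $\xi$ and $y$;*

(ii) $\|c(\xi)-c(\xi')\|^2\leqslant|\xi_i-\xi_i'|\,(c_i(\xi)+c_i(\xi'))$ *if $\xi$ and $\xi'$ differ only in coordinate $i$;*

(iii) $\sum_iw_i\,\mathbb Ec_i(\xi)\leqslant K_2\delta^2\sum_iw_i$.

*Proof.* Scale so that every $w_i\leqslant1$, and let $W=\sum_iw_i$. For $t=0,1,\dots$, define

$$S_t=\{i:\delta^{3t+3}<w_i\leqslant\delta^{3t}\},\qquad n_t=|S_t|,$$

$$D_t=\sum_{i\in S_t}L_i^*L_i,\qquad G_t=D_t(D_t+\delta I)^{-1}.$$

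Then $0\preceq G_t\preceq I$ and $\operatorname{tr}G_t\leqslant n_t$. We shall treat the classes $S_t$ separately, so we must share the allowance $\|y\|^2$ among them.

Given $y$, put $y_{-1}=y$, and define $y_t=(I-G_t)y_{t-1}$ and $q_t=G_t^{1/2}y_{t-1}$. Since $\|q_t\|^2\leqslant\|y_{t-1}\|^2-\|y_t\|^2$ and $D_t(I-G_t)=\delta G_t$, we have

$$\sum_t\|q_t\|^2\leqslant\|y\|^2,\qquad\sum_{i\in S_t}\|L_iy_t\|^2\leqslant\delta\|q_t\|^2. \tag{4.3}$$

In particular, the quadratic forms

$$R_t(y)=\sum_{i\in S_t}\|L_iy\|^2+\sum_{s\leqslant t}2^{s-t}\|q_s\|^2$$

sum to at most $3\|y\|^2$.

For $i\in S_t$, define a map on $Y^{t+1}$ by

$$\tilde L_ip=L_i\sum_{s\leqslant t}2^{(t-s)/2}G_s^{1/2}p_s.$$

The choice $p_s=2^{(s-t)/2}q_s$ gives $\tilde L_ip=L_i(y-y_t)$. Moreover,

$$\|\tilde L_i\|_F^2\leqslant3\delta+\sum_{s\leqslant t-2}2^{t-s}\|L_iG_s^{1/2}\|_F^2,\qquad\sum_{i\in S_t}\|L_iG_s^{1/2}\|_F^2=\operatorname{tr}D_tG_s\leqslant n_s.$$

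Call $i$ *exceptional* if $\|\tilde L_i\|_F^2>4\delta$. The exceptional indices have total weight at most

$$\sum_t\delta^{3t-1}\sum_{s\leqslant t-2}2^{t-s}n_s\lesssim\sum_s\delta^{3s+5}n_s\leqslant\delta^2W.$$

For these indices we simply set $c_i\equiv1$.

Let $S_t'$ consist of the other indices in $S_t$. Give $Y^{t+1}$ the squared norm $\|p\|^2+\sum_{i\in S'_t}\|\tilde L_ip\|^2$, which cannot increase the Frobenius norms. The maps $\tilde L_i$ and functions $|\xi_i|\varphi_i$, for $i\in S_t'$, now form a $4\delta$-family. Condition on the numbers $|\xi_i|$ and apply Lemma 4.1. With the above choice of $p$, we obtain numbers $\tilde c_i\in[0,1]$, whose sum has conditional mean $O(\delta^{10}n_t)$, such that

$$\Big|\sum_{i\in S_t'}\xi_if_i(y-y_t)\Big|\leqslant\sum_{i\in S_t'}\tilde c_i\|L_i(y-y_t)\|^2+O(\varepsilon)R_t(y).$$

Definition 2.1 gives

$$|f_i(y)-f_i(y-y_t)|\leqslant\delta^{1/2}\|L_iy\|^2+2\delta^{-1/2}\|L_iy_t\|^2.$$

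By (4.3), for an absolute constant $K_3$, the vector $c=2\tilde c$ therefore satisfies

$$\Big|\sum_{i\in S_t'}\xi_if_i(y)\Big|\leqslant\sum_{i\in S_t'}c_i\|L_iy\|^2+K_3\varepsilon R_t(y)\quad\text{for all }y. \tag{4.4}$$

On $S_t'$, define $c(\xi)$ to be the nonnegative solution of (4.4) of least Euclidean norm. That norm is at most $\sqrt n$, because the vector of ones is a solution. Summing over $t$ gives (i).

Comparison with $2\tilde c$, followed by Cauchy–Schwarz, shows $\mathbb E\sum_{i\in S_t'}c_i\lesssim\delta^5n_t$. Since $\sum_t\delta^{3t+5}n_t\leqslant\delta^2W$, we obtain (iii).

Property (ii) is trivial for exceptional $i$. For $i\in S_t'$, only the part of $c$ on $S_t'$ can change. Call its two values $c$ and $c'$, let $h=|\xi_i-\xi_i'|$, and let $e_i$ be the coordinate vector. Then $c'+he_i$ solves (4.4) for $\xi$, and $c+he_i$ solves it for $\xi'$. Minimality gives

$$\langle c,c'+he_i-c\rangle\geqslant0,\qquad\langle c',c+he_i-c'\rangle\geqslant0.$$

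Adding these proves (ii), which in turn implies continuity. □

## 5. Choosing the Signs

For a probability measure $P$ and a vector $v$, let $d(P,v)$ be the total variation distance between $P$ and its translate by $v$, normalized to lie in $[0,1]$. The next lemma and its proof come from [7], following [5].

LEMMA 5.1 (Balancing). *Suppose $P$ has mean $\bar z$ and is carried by a compact convex set $D\subset\mathbf R^k$. If $d(P,6v_i)\leqslant1/3$ for $i=1,\dots,n$, then $\bar z+\sum_i\sigma_iv_i\in D$ for some signs $\sigma_i$.*

*Proof.* We use induction on $n$, for all $k$ at once, the case $n=0$ being clear. Let $v=3v_n$, and let $P_\pm$ be the translates of $P$ by $\pm v$. Define a probability measure $P'$ by placing $\frac12\max\{P_+,P_-\}$ on $\mathbf R^k\times\{0\}$ and $\frac12\min\{P_+,P_-\}$ on $\mathbf R^k\times\{1\}$. Its mean is $(\bar z,\beta)$, where $\beta=\frac12(1-d(P,2v))\geqslant1/3$. It is carried by the compact convex set

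$$D'=\{(z,s):s\geqslant0,\ \ z+(t\pm s)v\in D\text{ for some }t\text{ with }|t|+s\leqslant1\},$$

where both choices of sign are required.

Sorting pairs of numbers does not increase the $\ell_1$ distance between them, so $d(P',(6v_i,0))\leqslant d(P,6v_i)$. By induction, $(z,\beta)\in D'$ for some $z=\bar z+\sum_{i<n}\sigma_iv_i$. Any closed subinterval of $[-1,1]$ of length at least $2/3$ contains $1/3$ or $-1/3$. Hence $z+v_n$ or $z-v_n$ belongs to $D$. □

THEOREM 5.2 (Nonlinear Kadison–Singer). *For every $\delta$-family with $0<\delta\leqslant1$, there are signs $\sigma_i$ such that*

$$\Big|\sum_i\sigma_i\varphi_i(L_iy)\Big|\lesssim\varepsilon(\delta)\|y\|^2\quad\text{for all }y\in Y.$$

*Proof.* We may assume $\delta$ is small, since the left side never exceeds $\|y\|^2$.

Consider the vectors $\mathbb Ec(\xi)$ supplied by Proposition 4.2 as the weights vary. Some finite convex combination of them has every entry below $2K_2\delta^2$. Otherwise, separation would give weights $w\geqslant0$ summing to one whose inner product with each of these vectors is at least $2K_2\delta^2$. Increasing $w$ slightly to make it positive would contradict property (iii). Use this combination to choose the map $c$ at random, independently of $\xi$. Then $\mathbb Ec_i(\xi)\lesssim\delta^2$ for every $i$.

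Let $\zeta$ be a further independent random vector, whose coordinates are independent with density $2\delta^{-1/2}\sin^2(\pi t/\sqrt\delta)$ on $[0,\sqrt\delta\,]$. Its joint density $g$ satisfies $\int(\partial_hg)^2/g=4\pi^2\|h\|^2/\delta$. By Cauchy–Schwarz, translation by $h$ therefore changes its law by at most $\pi\|h\|/\sqrt\delta$ in total variation.

Let $P$ be the law of $(\xi,c(\xi)+\zeta)$. It is carried by the compact convex set $D$ of pairs $(x,u)\in[-1,1]^n\times[0,\sqrt n+1]^n$ satisfying

$$\Big|\sum_ix_if_i(y)\Big|\leqslant\sum_iu_i\|L_iy\|^2+K_2\varepsilon\|y\|^2\quad\text{for all }y.$$

Put $v_i=(e_i/36,0)$. The point $\xi+e_i/6$ leaves the cube with probability $1/12$. When it stays in the cube, property (ii) bounds the change in $c$. Hence

$$d(P,6v_i)\leqslant\frac1{12}+\frac\pi{\sqrt\delta}\Big(\frac13\,\mathbb Ec_i(\xi)\Big)^{1/2}\leqslant\frac1{12}+O(\sqrt\delta)\leqslant\frac13.$$

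The mean of $P$ is $(0,\bar u)$, where every $\bar u_i\lesssim\sqrt\delta$. Lemma 5.1 gives signs with $(\sigma/36,\bar u)\in D$. Since $\sum_i\|L_iy\|^2\leqslant\|y\|^2$, the result follows. □

COROLLARY 5.3 (Many parts). *There is an absolute constant $\delta_0\in(0,1]$ with the following property. If $r$ is a power of two and $r\delta\leqslant\delta_0$, then the indices of any $\delta$-family can be partitioned into $r$ sets $S$, possibly empty, each satisfying*

$$\Big|r\sum_{i\in S}f_i(y)-\sum_if_i(y)\Big|\lesssim\varepsilon(r\delta)\|y\|^2,\qquad r\sum_{i\in S}\|L_iy\|^2\leqslant2\|y\|^2\quad\text{for all }y.$$

*Proof.* We halve repeatedly. Suppose a set $S$ at stage $j$ satisfies $2^j\sum_{i\in S}\|L_iy\|^2\leqslant2\|y\|^2$. For $i\in S$, the maps $2^{(j-1)/2}(L_i\oplus L_i)$ and functions $\varphi_i(u)+\|u'\|^2$ form a $2^j\delta$-family.

Split $S$ according to the signs from Theorem 5.2, and test at the vectors $(y,0)$ and $(0,y)$. Passing from $2^j\sum_S$ to $2^{j+1}\sum_{S'}$, for either half $S'$, changes the sum of the $f_i(y)$ and the sum of the $\|L_iy\|^2$ by $O(\varepsilon(2^j\delta))\|y\|^2$. Finally, $\sum_{2^j<r}\varepsilon(2^j\delta)\lesssim\varepsilon(r\delta)$. This gives the first bound, and preserves the inductive hypothesis if $\delta_0$ is small. □

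## 6. Distance to Inconsistency

A *closed convex process* $\Phi\colon X\to Y$ is a set-valued map whose graph is a closed convex cone. Following [9], the *distance to inconsistency* of $b\in\Phi(x)$ is

$$\rho(\Phi,b)=\inf\big\{\max\{\|G\|,\|z\|\}:b+z\notin(\Phi+G)(X)\big\},$$

where $G$ ranges over linear maps. By [9, Thm 4.5], it equals the distance from the origin to the complement of the convex set

$$\{z-tb:z\in\Phi(x),\ t\geqslant0,\ \|x\|+t\leqslant1\}.$$

Write $B$ for closed unit balls. We consider closed convex processes $\Phi_i\colon X_i\to Y$ that are *dominated* by linear maps $A_i\colon H_i\to Y$, in the sense that

$$\Phi_i(B)\subset A_i(B)\quad(i=1,\dots,n),\qquad\big\|[A_1\cdots A_n]\big\|\leqslant1. \tag{6.1}$$

Given a closed convex cone $C\subset Y$ and an index set $S$, define

$$\Phi_S(x)=\sum_{i\in S}\Phi_i(x_i)+C,\qquad x\in\prod_{i\in S}X_i.$$

This process is closed, since every element of $\Phi_i(x_i)$ has norm at most $\|x_i\|$. We write $\Phi$ for the process using all the indices, and $A_S$ for the matrix with blocks $A_i$, $i\in S$. Let $h_i$ be the support function of $\Phi_i(B)$, and let $C^\circ$ be the cone of vectors having nonpositive inner product with all of $C$.

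PROPOSITION 6.2 (Dual formula).

$$\rho(\Phi_S,b)=\inf_{y\in C^\circ,\ \|y\|=1}\max\Big\{\Big(\sum_{i\in S}h_i(y)^2\Big)^{1/2},\ -\langle b,y\rangle\Big\}.$$

*Proof.* For a convex set containing the origin, the distance from the origin to its complement is the infimum of its support function on the unit sphere. For the set in Lewis's theorem, this support function equals the displayed maximum on $C^\circ$ and is infinite elsewhere. □

Our main result on conditioning follows.

THEOREM 6.3 (Splitting inclusions). *Assume (6.1), with $\|A_i\|_F^2\leqslant\delta$ for every $i$. Let $r$ be a power of two with $0<r\delta\leqslant\delta_0$. Then the indices can be partitioned into $r$ sets $S$, each satisfying $\|A_S\|^2\leqslant2/r$ and*

$$r\,\rho(\Phi_S,b)^2\geqslant\rho(\Phi,b)^2-K\sqrt{r\delta}\,\log^{5/2}\frac2{r\delta}$$

*for every $b\in Y$ and every closed convex cone $C\subset Y$. Here $K$ is an absolute constant.*

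*Proof.* Put $L_i=A_i^*$, and let $\varphi_i$ be the squared support function of

$$\{u\in B:A_iu\in\Phi_i(B)\}.$$

This set contains zero and lies in the unit ball, so its support function is nonnegative and $1$-Lipschitz. We thus have a $\delta$-family, and $f_i=h_i^2$ by (6.1). Corollary 5.3 gives the norm bound, and also

$$r\sum_{i\in S}h_i(y)^2\geqslant\sum_ih_i(y)^2-K\varepsilon(r\delta)$$

for unit vectors $y$. Now apply Proposition 6.2. □

In particular, let $\rho=\rho(\Phi,b)$ be finite, and suppose $K\varepsilon(r\delta)\leqslant\rho^2/2$. Then every part has $\|A_S\|/\rho(\Phi_S,b)\leqslant2/\rho$. The least norm of a solution of $b\in\Phi_S(x)$ is at most $\|b\|/\rho(\Phi_S,b)$, by [9, Cor. 4.6]. The original inclusion therefore has $r$ solutions with disjoint supports, each of norm at most $\sqrt{2r}\,\|b\|/\rho$.

If we allow rescaling, the blocks need not be small.

COROLLARY 6.4 (Few blocks). *Assume (6.1), let $m=\dim Y\geqslant1$, and let $0<\theta\leqslant1/2$. There are numbers $s_i\geqslant0$, of which $O(m\theta^{-2}\log^5(1/\theta))$ are nonzero, such that $\|[s_1A_1\cdots s_nA_n]\|\leqslant\sqrt2$ and the process $\Phi'(x)=\sum_is_i\Phi_i(x_i)+C$ satisfies*

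$$\rho(\Phi,b)^2-\theta\leqslant\rho(\Phi',b)^2\leqslant\rho(\Phi,b)^2+\theta$$

*for every $b$ and $C$. Blocks with $s_i=0$ are omitted from $\Phi'$.*

*Proof.* Let $\delta_1$ be a sufficiently small absolute multiple of $\theta^2/\log^5(1/\theta)$. Put $\delta=\delta_1/r$, where $r$ is a power of two so large that $n\leqslant m/\delta$.

In the family from the preceding proof, discard any zero maps. Replace each other $L_i$ by $k_i=\lceil\|L_i\|_F^2/\delta\rceil$ copies of $k_i^{-1/2}L_i$. By homogeneity, this gives a $\delta$-family with the same sum $\sum_if_i$, and it has at most $2m/\delta$ members.

The smallest part from Corollary 5.3 has at most $2m/\delta_1$ members. If it contains $k_i'$ copies of block $i$, set $s_i^2=rk_i'/k_i$. The norm bound follows, and $|\sum_i(s_i^2-1)h_i(y)^2|\leqslant\theta$ for unit vectors $y$. Proposition 6.2 finishes the proof. □

Two examples show the scope of the theorem and the sharpness of its exponent.

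EXAMPLE 6.5 (Conic linear systems). Set $\Phi_i(x)=\{A_ix\}$ for $x\in C_i$, with the empty value elsewhere. The domination in (6.1) is automatic, and $b\in\Phi(x)$ is the system (1.2). Theorem 6.3 with $r=2$ gives the result in the introduction. The cones may be half-lines, second-order cones, semidefinite cones, or any other closed convex cones, and their dimensions do not enter the bound.

EXAMPLE 6.6 (The exponent). Let $Y$ consist of the vectors in $\mathbf R^k$ with zero sum. Take unconstrained variables with columns $a_{ij}=(e_i-e_j)/\sqrt k$ for $i<j$, and take $b=0$ and $C=\{0\}$. Then $AA^*=I$ on $Y$, so $\rho=1$, and we may take $\delta=2/k$.

For any signs, the matrix $E=\sum\sigma_{ij}a_{ij}a_{ij}^*$ has off-diagonal entries $\pm1/k$ and range in $Y$. Hence $\|E\|_F^2\geqslant(k-1)/k$, and $E$ has an eigenvalue of modulus at least $k^{-1/2}$ on $Y$. The two halves satisfy $2A_SA_S^*=I\pm E$, so one of them has

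$$2\rho(\Phi_S,0)^2\leqslant1-\sqrt{\delta/2}.$$

The power $\sqrt\delta$ in Theorems 5.2 and 6.3 therefore cannot be improved.

For quadratic forms the logarithmic factor is unnecessary [2, 10]. We do not know whether it can be removed in general, and our proof does not give an efficient way to find the partition.

## References

1. Batson, J., Spielman, D. A. and Srivastava, N.: Twice-Ramanujan sparsifiers, *SIAM J. Comput.* **41** (2012), 1704–1721.
2. Brändén, P.: Hyperbolic polynomials and the Kadison–Singer problem, Preprint, 2018.
3. Charikar, M., Chen, K. and Farach-Colton, M.: Finding frequent items in data streams, *Theoret. Comput. Sci.* **312** (2004), 3–15.
4. Dwork, C., McSherry, F., Nissim, K. and Smith, A.: Calibrating noise to sensitivity in private data analysis, in *Theory of Cryptography*, Springer, 2006, pp. 265–284.
5. Guo, Fang and Lu: Vector balancing and directional total variation, Preprint, 2026.
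6. Jambulapati, A., Lee, J. R., Liu, Y. P. and Sidford, A.: Sparsifying sums of norms, in *Proc. 64th IEEE Symposium on Foundations of Computer Science*, 2023.
7. Karingula, S. R. and Lovett, S.: An elementary proof of the Komlós conjecture, Preprint, 2026.
8. Ledoux, M. and Talagrand, M.: *Probability in Banach Spaces*, Springer, Berlin, 1991.
9. Lewis, A. S.: Ill-conditioned inclusions, *Set-Valued Anal.* **9** (2001), 375–381.
10. Marcus, A. W., Spielman, D. A. and Srivastava, N.: Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, *Ann. of Math.* **182** (2015), 327–350.
11. Reis, V. and Rothvoss, T.: Linear-size $\ell_1$ sparsifiers, Preprint, 2026.
12. Renegar, J.: Linear programming, complexity theory and elementary functional analysis, *Math. Programming* **70** (1995), 279–351.
13. Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.* **48** (2014), 139–145.
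14. Rudelson, M.: Random vectors in the isotropic position, *J. Funct. Anal.* **164** (1999), 60–72.
15. Weaver, N.: The Kadison–Singer problem in discrepancy theory, *Discrete Math.* **278** (2004), 227–239.
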